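\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\MTW}{\mathrm{MTW}}
\newcommand{\Int}[1]{\mathrm{Int}\left( #1 \right)}
\newcommand{\cexp}[2]{\mathrm{exp}^c_{#1}(#2)}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Cond}{Condition}

\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Alternative $c$-convexity of higher order and the index of the MTW tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
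Jeong proved that $c$-convexity can be tested with $c$-chords through two points of the graph if and only if the cost satisfies Loeper's property. For every $k \geq 2$, we characterize the $C^2$ costs for which $k$ points are enough, by a Loeper's property of order $k$. In dimension $n$, we show that $n+2$ points are enough without any MTW condition, and that for $n\geq 2$ the least sufficient number of points can be any of $2, \dots, n+2$. Near a point where the MTW forms are non-degenerate, this number is two plus their index. The case $k=2$ gives Jeong's theorem for $C^1$ costs, together with an exact quantitative version.
\end{abstract}

\section{Introduction}

The potentials of an optimal transport problem with cost $c : \X \times \Y \to \R$ are $c$-convex, that is, they are suprema of $c$-affine functions $-c(\cdot,y)+h$. How much of classical convex analysis survives for such functions depends largely on the tensor which Ma, Trudinger and Wang \cite{MTW} introduced in their study of the associated Monge-Amp\`ere type equation. Its non-negativity on orthogonal pairs of vectors, used in \cite{TW09}, is called the MTW condition.

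Several equivalent forms of this condition are known. Loeper \cite{Loe09} identified it with a maximum principle along $c$-segments, now called Loeper's property, and Kim and McCann \cite{KM10} identified it with a curvature condition. Guillen and Kitagawa \cite{GK15} gave a quantitative form of the maximum principle, Loeper and Trudinger \cite{LT20} gave a weak form for $C^2$ costs, and Rankin \cite{Ran23} gave a form in terms of $c$-monotonicity.

The work closest to ours is that of Jeong \cite{Jeo25}. He calls $\phi$ \emph{alternative $c$-convex} if the inequality
\begin{equation}\label{eqn: intro chord}
\phi(x) \leq \sup\{ -c(x,y)+h \mid -c(x_i,y)+h \leq \phi(x_i),\ i=1,\dots,k \}
\end{equation}
holds with $k=2$ for all $x, x_1, x_2 \in \X$. This imitates the fact that a convex function lies below its chords. The hypotheses of \cite[Theorem 1.1]{Jeo25} are the following.
\begin{itemize}
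\item[(J)] $\X, \Y \subset \Rn$ are compact, have non-empty interior, and are $c$-convex with respect to each other. The cost is $C^1$ and bi-twisted, and it has a continuous and invertible mixed Hessian $D^2_{xy}c = (D^2_{yx}c)^T$.
\end{itemize}
The conclusion is that alternative $c$-convexity is equivalent to $c$-convexity exactly when $c$ has Loeper's property.

Many natural costs, such as $\|x-y\|^p$ with $p>2$, do not have Loeper's property. For them, Jeong's theorem says that two points are not enough. It does not say whether some larger number of points is enough, or what determines that number. We answer both questions.

We call $\phi$ \emph{alternative $c$-convex of order $k$} if \eqref{eqn: intro chord} holds for all $x, x_1, \dots, x_k \in \X$, and we write $\Alt_k$ for the class of these functions. The matching condition on the cost concerns the functions
\begin{equation}\label{eqn: G}
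G_{x,z}(q) = -c(z,\cexp{x}{q}) + c(x,\cexp{x}{q}), \qquad q \in [\Y]_x = -D_xc(x,\Y).
\end{equation}
Loeper's property says that $G_{x,z}$ is quasi-convex. Equivalently, each interior point $q_0$ of $[\Y]_x$ lies on the boundary of a half-space in which $G_{x,z} \geq G_{x,z}(q_0)$. In \emph{Loeper's property of order $k$}, the half-space is replaced by a half-plane of dimension $n+2-k$ (Definition \ref{def: Loeper k}). For $k=n+1$ this half-plane is a ray, and for $k=n+2$ the condition is empty.

\begin{Thm}[Main theorem]\label{thm: main}
Let $\X, \Y \subset \Rn$ be non-empty compact sets, each equal to the closure of its interior. Let $c : \X \times \Y \to \R$ be $C^1$ and bi-twisted, and let $\Y$ be $c$-convex with respect to $\X$. Let $2 \leq k \leq n+2$.
\begin{enumerate}
\item If $c$ has Loeper's property of order $k$, then $\Alt_k$ is exactly the class of $c$-convex functions. In particular, $\Alt_{n+2}$ is always the class of $c$-convex functions.
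\item Assume that $k=2$, or that $c$ is semi-convex in $x$ (as every $C^2$ cost is). If Loeper's property of order $k$ fails, then some function in $\Alt_k$ is not $c$-convex.
\end{enumerate}
\end{Thm}

By Lemma \ref{lem: order 2}, the case $k=2$ contains Jeong's theorem. It needs no second derivative of $c$, no non-degeneracy, and no convexity of $\X$. We do not know whether semi-convexity can be dropped from the second part when $k \geq 3$.

We deduce the main theorem from an identity. Let $\delta_k(c) \geq 0$ be the amount by which Loeper's property of order $k$ fails (Definition \ref{def: Loeper k}). For $\phi \in \Alt_k$, let $E(\phi) \geq 0$ be the supremum of the amounts by which the tangent $c$-affine functions of $\phi$ exceed $\phi$ (Definition \ref{def: excess}).

\begin{Thm}\label{thm: quantitative}
In the setting of Theorem \ref{thm: main}, every $\phi \in \Alt_k$ satisfies $E(\phi) \leq \delta_k(c)$ and is within uniform distance $\delta_k(c)$ of a $c$-convex function. If $k=2$ or $c$ is semi-convex in $x$, then
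\begin{equation}\label{eqn: identity}
\sup_{\phi \in \Alt_k} E(\phi) = \delta_k(c).
\end{equation}
\end{Thm}

Define the \emph{chord number} $\kappa(c)$ to be the least $k \geq 2$ such that all functions in $\Alt_k$ are $c$-convex. Jeong's theorem describes the costs with $\kappa(c)=2$, and the main theorem gives $\kappa(c) \leq n+2$. Our last result shows that this bound is sharp. It also gives a derivative-free meaning to the index of the MTW tensor. For a unit vector $\xi$, the tensor defines a quadratic form $\MTW_{x,y,\xi}$ on $\xi^\perp$ (see \eqref{eqn: MTW form}), and the \emph{index} of this form is the number of its negative eigenvalues.

\begin{Thm}\label{thm: chord number}
Let $n \geq 2$.
\begin{enumerate}
\item In the setting of Theorem \ref{thm: main}, let $c$ be $C^4$ and non-degenerate. If $\MTW_{x,y,\xi}$ has index $m$ for some interior point $(x,y)$ and some $\xi$, then $\kappa(c) \geq m+2$.
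\item Let $c$ be $C^4$ and non-degenerate near $(\bar x, \bar y)$. If $\MTW_{\bar x,\bar y,\xi}$ is non-degenerate of index $m$ for every unit vector $\xi$, then $\kappa(c)=m+2$ on $B_r(\bar x) \times B_r(\bar y)$ for all small $r>0$.
\item For each $k \in \{2,\dots,n+2\}$, there is a smooth cost on $B_1(0) \times B_1(0)$ which satisfies {\rm (J)} and has $\kappa(c)=k$.
\end{enumerate}
\end{Thm}

For instance, $\|x-y\|^p$ with $p>1$, $p \neq 2$, has chord number $n+1$ on small balls around two distinct points (Example \ref{ex: power}).

Two ideas in our proofs come from \cite{Jeo25}. One is to look for a supporting $c$-affine function at the differentiability points of $\phi$. The other is to build a counterexample by raising a $c$-convex function near one point. The new ingredient is a correspondence between test points and half-planes: $k-1$ test points which collapse to $x$ confine the slope $-D_xc(x,y)$ to a cone with $k-1$ faces, and half-planes of dimension $n+2-k$ are the minimal limits of such cones. Sets whose complements are unions of half-planes of a given dimension have been studied in convex geometry, see \cite{GR08} and \cite{ZVS15}.

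Section \ref{sec: cost} contains the assumptions on the cost and the definition of Loeper's property of order $k$. Section \ref{sec: alternative} treats the $c$-chords and the classes $\Alt_k$. Theorems \ref{thm: main} and \ref{thm: quantitative} are proved in Section \ref{sec: proof}, and Theorem \ref{thm: chord number} is proved in Section \ref{sec: chord number}.

\subsection*{Notations}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_1,\dots,e_n$ for the standard basis. Matrices carry the operator norm. All balls $B_r(x)$ are \emph{closed}, and $B_r(S) = \bigcup_{x \in S} B_r(x)$. The interior of $S$ is $\Int{S}$.

\section{Conditions on the cost function}\label{sec: cost}

\subsection{Standing assumptions}
The sets $\X, \Y \subset \Rn$ are non-empty and compact, and each is the closure of its interior. A function is $C^m$ on $\X \times \Y$ if it is continuous, is $C^m$ in the interior, and its derivatives up to order $m$ extend continuously to $\X \times \Y$. The following two conditions are in force until the end of Section \ref{sec: proof}.

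\begin{Cond}\label{cond: twist}
The cost $c$ is $C^1$ and \emph{bi-twisted}: the maps $-D_xc(x,\cdot)$ and $-D_yc(\cdot,y)$ are injective for all $x \in \X$ and $y \in \Y$.
\end{Cond}

\begin{Cond}\label{cond: convex}
$\Y$ is \emph{$c$-convex with respect to $\X$}: the set $[\Y]_x = -D_xc(x,\Y)$ is convex for all $x \in \X$.
\end{Cond}

By compactness, $-D_xc(x,\cdot) : \Y \to [\Y]_x$ is a homeomorphism, and we denote its inverse by $\mathrm{exp}^c_x$. By invariance of domain, $\mathrm{exp}^c_x$ maps $\Int{[\Y]_x}$ onto $\Int{\Y}$. Thus $[\Y]_x$ is a compact convex set with non-empty interior, and the function $G_{x,z}$ in \eqref{eqn: G} is continuous on it. The set $[\X]_y$, the map $\mathrm{exp}^c_y$ and the $c$-convexity of $\X$ are defined symmetrically. Under (J), invariance of domain shows that $\X$ and $\Y$ are the closures of their interiors, so (J) implies our standing assumptions.

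We call $c$ \emph{non-degenerate} if $D^2_{xy}c$ is invertible. This and the next property are assumed only where stated.

\begin{Def}
The cost is \emph{semi-convex in $x$} if, for each ball $B \subset \Int{\X}$, there is $M \geq 0$ such that $c(\cdot,y)+M\|\cdot\|^2$ is convex on $B$ for all $y \in \Y$.
\end{Def}

In that case, for $x,x' \in B$ and $y \in \Y$,
\begin{equation}\label{eqn: semi-convex}
-c(x',y)+c(x,y) \leq \ip{-D_xc(x,y)}{x'-x} + M\|x'-x\|^2 .
\end{equation}

A function $\phi : \X \to \R$ is \emph{$c$-convex} if it is the supremum of a family of \emph{$c$-affine} functions $-c(\cdot,y)+h$, where $y \in \Y$ and $h \in \R$. If $\phi$ is $c$-convex, then for each $x \in \X$ there is $y \in \Y$ such that
\begin{equation}\label{eqn: support}
-c(z,y)+c(x,y) \leq \phi(z)-\phi(x) \quad \text{for all } z \in \X.
\end{equation}
Indeed, the definition gives points $y_j$ for which \eqref{eqn: support} holds up to an error $1/j$, and we take a limit point of the $y_j$.

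\subsection{Half-planes}

\begin{Def}
For $1 \leq d \leq n$, a \emph{half-plane of dimension $d$} is a set
\begin{equation*}
H = \{ p \in V \mid \ip{p}{e} \geq 0 \},
\end{equation*}
where $V \subset \Rn$ is a linear subspace of dimension $d$ and $e \in V$ is a unit vector. We denote the family of these sets by $\Hp_d$. The family $\Hp_0$ has the single member $\{0\}$.
\end{Def}

The next lemma is the source of the number $n+2-k$. One implication is used in the first part of the main theorem, and the other in the second part.

\begin{Lem}\label{lem: cones}
Let $2 \leq k \leq n+2$, let $q_0 \in \Rn$, and let $Q \subset \Rn$ be compact. The following are equivalent.
\begin{itemize}
\item[(a)] $Q$ meets $q_0+H$ for every $H \in \Hp_{n+2-k}$.
\item[(b)] For all $v_1,\dots,v_{k-1} \in \Rn$, there is $q \in Q$ with $\ip{q-q_0}{v_j} \leq 0$ for $j=1,\dots,k-1$.
\end{itemize}
\end{Lem}
\begin{proof}
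We may assume $q_0=0$. If $k=n+2$, then (a) says $0 \in Q$, which implies (b). Conversely, (b) with the vectors $e_1,\dots,e_n, -(e_1+\dots+e_n)$ gives $0 \in Q$. Now let $k \leq n+1$.

Assume (a), and let $v_1,\dots,v_{k-1}$ be given. Choose a subspace $V$ of dimension $n+2-k$ orthogonal to $v_1,\dots,v_{k-2}$. Choose a unit vector $e \in V$ such that the orthogonal projection of $-v_{k-1}$ to $V$ is a non-negative multiple of $e$. Every $p \in V$ with $\ip{p}{e} \geq 0$ satisfies $\ip{p}{v_j} \leq 0$ for all $j$, and (b) follows.

Assume (b), and let $H \in \Hp_{n+2-k}$ be given by $V$ and $e$. Take a basis $w_1,\dots,w_{k-2}$ of $V^\perp$ and put $w_{k-1} = -(w_1+\dots+w_{k-2})$, so that $w_1=0$ when $k=2$. For $s>0$, we apply (b) to $v_j = w_j - se$ and get $q_s \in Q$ with
\begin{equation*}
\ip{q_s}{w_j} \leq s\ip{q_s}{e}, \qquad j=1,\dots,k-1.
\end{equation*}
Summing over $j$ gives $\ip{q_s}{e} \geq 0$. Let $q \in Q$ be a limit point of $q_s$ as $s \to 0$. Then $\ip{q}{e} \geq 0$. The numbers $\ip{q}{w_j}$ are non-positive and their sum is zero, so they all vanish. Hence $q \in H$.
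\end{proof}

\begin{Lem}\label{lem: compact Q}
Let $1 \leq d \leq n$, $x,z \in \X$, $q_0 \in \Int{[\Y]_x}$ and $\lambda \in \R$. Suppose that, for every $H \in \Hp_d$, there is $q \in (q_0+H) \cap [\Y]_x$ with $G_{x,z}(q)<\lambda$. Then the open set
\begin{equation*}
U = \{ q \in \Int{[\Y]_x} \mid G_{x,z}(q)<\lambda \}
\end{equation*}
has a compact subset $Q$ which meets $q_0+H$ for every $H \in \Hp_d$.
\end{Lem}
\begin{proof}
Let $H$ and $q$ be as in the hypothesis. Since $[\Y]_x$ is convex and $q_0$ is an interior point, $(1-\theta)q+\theta q_0 \in U \cap (q_0+H)$ for small $\theta>0$. So $U$ meets every $q_0+H$.

Fix $H_0 \in \Hp_d$. Every member of $\Hp_d$ equals $PH_0$ for some $P \in O(n)$. Let $Q_1 \subset Q_2 \subset \cdots$ be compact subsets of $U$ whose interiors cover $U$. The sets
\begin{equation*}
\{ P \in O(n) \mid (q_0+PH_0) \cap \Int{Q_j} \neq \emptyset \}
\end{equation*}
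are open, increase with $j$, and cover the compact group $O(n)$. One of them is therefore all of $O(n)$, and we take the corresponding $Q_j$.
\end{proof}

\subsection{Loeper's property of order $k$}

\begin{Def}\label{def: Loeper k}
Let $2 \leq k \leq n+2$. The cost has \emph{Loeper's property of order $k$} if, for all $x \in \Int{\X}$, $z \in \X$ and $q_0 \in \Int{[\Y]_x}$, there is $H \in \Hp_{n+2-k}$ such that
\begin{equation*}
G_{x,z}(q) \geq G_{x,z}(q_0) \quad \text{for all } q \in (q_0+H) \cap [\Y]_x.
\end{equation*}
With the supremum taken over the same triples $(x,z,q_0)$, we define
\begin{equation*}
\delta_k(c) = \sup_{x,z,q_0} \ \inf_{H \in \Hp_{n+2-k}} \ \max_{q \in (q_0+H) \cap [\Y]_x} \big( G_{x,z}(q_0)-G_{x,z}(q) \big).
\end{equation*}
\end{Def}

The property becomes weaker as $k$ increases, and every cost has it for $k=n+2$. The choice $q=q_0$ shows that $\delta_k(c) \geq 0$.

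\begin{Lem}\label{lem: delta zero}
The cost has Loeper's property of order $k$ if and only if $\delta_k(c)=0$.
\end{Lem}
\begin{proof}
The property clearly implies $\delta_k(c)=0$. If it fails at $(x,z,q_0)$, then $k \leq n+1$, and Lemma \ref{lem: compact Q} applies with $\lambda = G_{x,z}(q_0)$. The resulting compact set $Q$ gives $\delta_k(c) \geq \lambda - \max_Q G_{x,z} > 0$.
\end{proof}

We now check that the order $2$ is the usual Loeper's property. That property is stated in \cite{Loe09} along $c$-segments in $\Y$, and in \cite{Jeo25} along $c$-segments in $\X$. The equivalence of the two forms is known for $C^2$ costs \cite{LT20}. We include a proof which uses only (J).

\begin{Lem}\label{lem: order 2}
The cost has Loeper's property of order $2$ if and only if $G_{x,z}$ is quasi-convex for all $x,z \in \X$. Under {\rm (J)}, this holds if and only if
\begin{equation}\label{eqn: Loeper}
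-c(x_t,y)+c(x_t,y_0) \leq \max_{i=0,1} \big( -c(x_i,y)+c(x_i,y_0) \big)
\end{equation}
for all $x_0,x_1 \in \X$, $y,y_0 \in \Y$ and $t \in [0,1]$, where $p_i = -D_yc(x_i,y_0)$ and $x_t = \cexp{y_0}{(1-t)p_0+tp_1}$.
\end{Lem}
\begin{proof}
Let $G=G_{x,z}$ be quasi-convex and let $q_0 \in \Int{[\Y]_x}$. The set $\{ q \in \Int{[\Y]_x} \mid G(q)<G(q_0) \}$ is open and convex and does not contain $q_0$. Hence it is disjoint from $q_0+H$ for some $H \in \Hp_n$. So $G \geq G(q_0)$ on $(q_0+H) \cap \Int{[\Y]_x}$, and by continuity on $(q_0+H) \cap [\Y]_x$.

Conversely, assume Loeper's property of order $2$, and let $x \in \Int{\X}$. If $q_0$ lies on the segment between $q',q'' \in \Int{[\Y]_x}$, then each half-space $q_0+H$ contains $q'$ or $q''$. Thus $G(q_0) \leq \max\{G(q'),G(q'')\}$, and $G$ is quasi-convex on $[\Y]_x$ by continuity. By compactness and Condition \ref{cond: twist}, the point
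\begin{equation*}
\cexp{x}{-(1-t)D_xc(x,y')-tD_xc(x,y'')}
\end{equation*}
depends continuously on $(x,y',y'',t)$. So quasi-convexity extends to $x \in \partial\X$.

Now assume (J). Suppose that all $G_{x,z}$ are quasi-convex and that \eqref{eqn: Loeper} fails. Then $x_0 \neq x_1$ and $0<t<1$, and by continuity we may assume $y,y_0 \in \Int{\Y}$. Put $G_i = G_{x_t,x_i}$ and $q_0 = -D_xc(x_t,y_0)$. The failure of \eqref{eqn: Loeper} means that
\begin{equation*}
G_0(q)<G_0(q_0) \quad \text{and} \quad G_1(q)<G_1(q_0)
\end{equation*}
at $q=-D_xc(x_t,y)$, and hence for all $q$ in a non-empty open set. Quasi-convexity gives $\ip{DG_i(q_0)}{q-q_0} \leq 0$ for these $q$ and $i=0,1$. Let $N$ be the derivative of $\mathrm{exp}^c_{x_t}$ at $q_0$, which is invertible, and let $v = N^T(p_1-p_0) \neq 0$. By the chain rule, $DG_0(q_0) = -tv$ and $DG_1(q_0) = (1-t)v$. Therefore $\ip{v}{q-q_0}=0$ on a non-empty open set, which is impossible. This proves \eqref{eqn: Loeper}.

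Finally, \eqref{eqn: Loeper} is the quasi-convexity of the functions \eqref{eqn: G} for the cost $c^*(y,x)=c(x,y)$. Since (J) is symmetric in the two variables, the previous paragraph applied to $c^*$ gives the remaining implication.
\end{proof}

\section{Alternative $c$-convex functions of order $k$}\label{sec: alternative}

No form of Loeper's property is assumed in this section.

\subsection{$c$-chords of order $k$}

\begin{Def}
Let $k \geq 2$ and $X_i=(x_i,u_i) \in \X \times \R$ for $i=1,\dots,k$. The \emph{$c$-chord} of these points is the function
\begin{equation*}
F_{X_1 \cdots X_k}(x) = \sup\{ -c(x,y)+h \mid y \in \Y,\ h \in \R,\ -c(x_i,y)+h \leq u_i \text{ for all } i \}.
\end{equation*}
A function $\phi : \X \to \R$ is \emph{alternative $c$-convex of order $k$}, written $\phi \in \Alt_k$, if $\phi \leq F_{X_1 \cdots X_k}$ on $\X$ whenever $X_1,\dots,X_k$ lie on the graph of $\phi$.
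\end{Def}

For $k=2$ these are the definitions of \cite{Jeo25}. Repeated points are allowed, so $\Alt_{k+1} \subset \Alt_k$.

\begin{Lem}\label{lem: pointwise}
A function $\phi : \X \to \R$ belongs to $\Alt_k$ if and only if, for all $x,x_1,\dots,x_k \in \X$, there is $y \in \Y$ such that
\begin{equation}\label{eqn: pointwise}
-c(x_i,y)+c(x,y) \leq \phi(x_i)-\phi(x), \qquad i=1,\dots,k.
\end{equation}
Every $c$-convex function belongs to $\Alt_k$. Every $\phi \in \Alt_k$ is continuous on $\X$ and locally Lipschitz in $\Int{\X}$.
\end{Lem}
\begin{proof}
Let $X_i = (x_i,\phi(x_i))$. Taking the largest admissible $h$ for each $y$, and using the compactness of $\Y$, we find
\begin{equation*}
F_{X_1 \cdots X_k}(x) = \max_{y \in \Y} \min_{1 \leq i \leq k} \big( -c(x,y)+c(x_i,y)+\phi(x_i) \big).
\end{equation*}
This gives the first assertion, and the second then follows from \eqref{eqn: support}. Applying \eqref{eqn: pointwise} to a pair of points in both orders, we get
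\begin{equation*}
|\phi(x)-\phi(z)| \leq \max_{y \in \Y} |c(x,y)-c(z,y)|.
\end{equation*}
Since $c$ is uniformly continuous and $D_xc$ is bounded, the last assertion follows.
\end{proof}

\begin{Rmk}
By Lemma \ref{lem: pointwise}, $\phi \in \Alt_k$ if and only if $\phi$ agrees with some $c$-convex function on each set of at most $k+1$ points. Thus the main theorem implies that $c$-convexity can always be checked on sets of $n+3$ points.
\end{Rmk}

\subsection{Tangent $c$-affine functions}

For $\phi \in \Alt_k$, let $\mathcal{D}(\phi)$ be the set of points of $\Int{\X}$ at which $\phi$ is differentiable. By Lemma \ref{lem: pointwise} and Rademacher's theorem, $\mathcal{D}(\phi)$ is dense in $\X$.

\begin{Lem}\label{lem: key}
Let $2 \leq k \leq n+2$, $\phi \in \Alt_k$, $x \in \mathcal{D}(\phi)$ and $q_0 = D\phi(x)$. Then $q_0 \in [\Y]_x$. Moreover, for every $z \in \X$, the compact set
\begin{equation*}
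K_z = \{ q \in [\Y]_x \mid G_{x,z}(q) \leq \phi(z)-\phi(x) \}
\end{equation*}
meets $q_0+H$ for every $H \in \Hp_{n+2-k}$.
\end{Lem}
\begin{proof}
Let $v_1,\dots,v_{k-1} \in \Rn$. For small $t>0$, we apply \eqref{eqn: pointwise} to the $k$ points $z, x+tv_1, \dots, x+tv_{k-1}$. We obtain $y_t \in \Y$ such that $-D_xc(x,y_t) \in K_z$ and
\begin{equation*}
\int_0^1 \ip{-D_xc(x+stv_j,y_t)}{v_j} \, ds \leq \frac{\phi(x+tv_j)-\phi(x)}{t}, \qquad j=1,\dots,k-1.
\end{equation*}
Let $y$ be a limit point of $y_t$ as $t \to 0$, and put $q=-D_xc(x,y)$. Then $q \in K_z$ and $\ip{q-q_0}{v_j} \leq 0$ for all $j$. The second assertion now follows from Lemma \ref{lem: cones}.

If $q_0$ were outside the compact convex set $[\Y]_x$, there would be $v_1$ with $\ip{q-q_0}{v_1}>0$ for all $q \in [\Y]_x$. This contradicts what we have just proved.
\end{proof}

Hence, for $x \in \mathcal{D}(\phi)$, there is exactly one $c$-affine function with the same value and gradient as $\phi$ at $x$. It is
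\begin{equation*}
f_x(z) = \phi(x)+G_{x,z}(D\phi(x)).
\end{equation*}

\begin{Def}\label{def: excess}
For $\phi \in \Alt_k$, we define
\begin{equation*}
E(\phi) = \sup\{ f_x(z)-\phi(z) \mid x \in \mathcal{D}(\phi),\ z \in \X \} \in [0,\infty).
\end{equation*}
\end{Def}

\begin{Lem}\label{lem: excess}
Let $\phi \in \Alt_k$, and let $\phi^{cc}$ be the supremum of the $c$-affine functions lying below $\phi$. Then $0 \leq \phi-\phi^{cc} \leq E(\phi)$. Moreover, $\phi$ is $c$-convex if and only if $E(\phi)=0$.
\end{Lem}
\begin{proof}
For $x \in \mathcal{D}(\phi)$, the $c$-affine function $f_x-E(\phi)$ lies below $\phi$, so $\phi^{cc}(x) \geq \phi(x)-E(\phi)$. Both $\phi$ and $\phi^{cc}$ are continuous by Lemma \ref{lem: pointwise}, so the inequality holds on $\X$. In particular, if $E(\phi)=0$, then $\phi=\phi^{cc}$ is $c$-convex.

Conversely, let $\phi$ be $c$-convex and $x \in \mathcal{D}(\phi)$. The point $y$ in \eqref{eqn: support} must satisfy $-D_xc(x,y)=D\phi(x)$. Thus \eqref{eqn: support} says that $f_x \leq \phi$, and $E(\phi)=0$.
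\end{proof}

\section{Proof of the main theorem}\label{sec: proof}

\subsection{The first part of the main theorem}

\begin{Thm}\label{thm: main 1}
If $2 \leq k \leq n+2$ and $\phi \in \Alt_k$, then $E(\phi) \leq \delta_k(c)$.
\end{Thm}
\begin{proof}
Let $x \in \mathcal{D}(\phi)$ and $z \in \X$, and write $q_0=D\phi(x)$ and $G=G_{x,z}$. Since $q_0$ may lie on the boundary of $[\Y]_x$, we fix $q_* \in \Int{[\Y]_x}$ and work at the interior points
\begin{equation*}
q_\theta = (1-\theta)q_0+\theta q_*, \qquad 0<\theta<1.
\end{equation*}
Fix $\theta$. By the definition of $\delta_k(c)$, there is $H \in \Hp_{n+2-k}$ such that
\begin{equation}\label{eqn: main 1}
G(q_\theta) \leq G(q')+\delta_k(c)+\theta \quad \text{for all } q' \in (q_\theta+H) \cap [\Y]_x.
\end{equation}
Lemma \ref{lem: key} gives $q \in (q_0+H) \cap [\Y]_x$ with $G(q) \leq \phi(z)-\phi(x)$. The point
\begin{equation*}
q' = (1-\theta)q+\theta q_* = q_\theta+(1-\theta)(q-q_0)
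\end{equation*}
is admissible in \eqref{eqn: main 1}, and $\|q'-q\| \leq \theta \, \mathrm{diam}([\Y]_x)$. If $\omega$ is a modulus of continuity of $G$, we obtain
\begin{equation*}
G(q_\theta) \leq \phi(z)-\phi(x)+\omega\big(\theta \, \mathrm{diam}([\Y]_x)\big)+\delta_k(c)+\theta.
\end{equation*}
Letting $\theta \to 0$ gives $f_x(z)-\phi(z) \leq \delta_k(c)$.
\end{proof}

Together with Lemmas \ref{lem: delta zero}, \ref{lem: pointwise} and \ref{lem: excess}, this proves the first part of Theorem \ref{thm: main} and the first assertion of Theorem \ref{thm: quantitative}.

\subsection{The second part of the main theorem}

We take a $c$-convex function with a conical vertex at $x_0$, and we replace its tip by a slightly raised $C^1$ cap. Consider \eqref{eqn: pointwise} at a point $x$ of the cap. If all $k$ test points are near $x_0$, the tangent $c$-affine function of the cap satisfies it. Otherwise at most $k-1$ of them are near $x_0$, and Lemma \ref{lem: cones} lets us use one of the slopes of the cone.

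\begin{Thm}\label{thm: main 2}
Let $2 \leq k \leq n+2$, and assume that $k=2$ or that $c$ is semi-convex in $x$. If $0<\delta<\delta_k(c)$, then there is $\phi \in \Alt_k$ with $E(\phi)>\delta$.
\end{Thm}
\begin{proof}
Since $\delta_{n+2}(c)=0$, we have $k \leq n+1$. By the definition of $\delta_k(c)$, there are $x_0 \in \Int{\X}$, $z \in \X$ and $q_0 \in \Int{[\Y]_{x_0}}$ for which the hypothesis of Lemma \ref{lem: compact Q} holds with
\begin{equation*}
x = x_0, \qquad d=n+2-k, \qquad \lambda = G_{x_0,z}(q_0)-\delta.
\end{equation*}
We have $z \neq x_0$, because $G_{x_0,x_0}$ is constant. Let $Q \subset U$ be as in that lemma. By Lemma \ref{lem: cones},
\begin{equation}\label{eqn: Q}
\text{for all } v_1,\dots,v_{k-1} \in \Rn, \text{ some } q \in Q \text{ has } \max_j \ip{q-q_0}{v_j} \leq 0.
\end{equation}
Fix $r>0$ such that $B_{2r}(Q) \subset U$ and $B_r(q_0) \subset [\Y]_{x_0}$.

\medskip
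\noindent\emph{Step 1) The cone.} For $x \in \X$, define
\begin{equation*}
u(x) = \max_{q \in B_{2r}(Q)} G_{x_0,x}(q), \qquad \tilde u(x) = \max_{q \in B_{r}(Q)} G_{x_0,x}(q).
\end{equation*}
These functions are $c$-convex, hence continuous. Also $u(x_0)=0$ and $u(z)<\lambda$. We claim that
\begin{equation}\label{eqn: gap}
\tilde u(x)<u(x) \quad \text{for } x \in \X \setminus \{x_0\}.
\end{equation}
Clearly $\tilde u \leq u$. If $\tilde u(x)=u(x)$, then $G_{x_0,x}$ attains its maximum over $B_{2r}(Q)$ at an interior point of that set. So $-c(x,\cdot)+c(x_0,\cdot)$ has a local maximum at some $y \in \Int{\Y}$. Then $D_yc(x,y)=D_yc(x_0,y)$, and Condition \ref{cond: twist} gives $x=x_0$. This proves \eqref{eqn: gap}.

\medskip
\noindent\emph{Step 2) The cap.} If $k \geq 3$, fix $M$ such that \eqref{eqn: semi-convex} holds on a ball centered at $x_0$. Define
\begin{equation*}
\psi(x) = \begin{cases} G_{x_0,x}(q_0) & \text{if } k=2, \\ \ip{q_0}{x-x_0}+M\|x-x_0\|^2 & \text{if } k \geq 3. \end{cases}
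\end{equation*}
In both cases $\psi$ is $C^1$, $\psi(x_0)=0$ and $D\psi(x_0)=q_0$. Choose a ball $B=B_\rho(x_0) \subset \Int{\X}$ so small that $z \notin B$, that \eqref{eqn: semi-convex} holds on $B$ if $k \geq 3$, and that
\begin{equation}\label{eqn: small ball}
\|D_xc(x,y)-D_xc(x_0,y)\| \leq \frac r2, \quad \|D\psi(x)-q_0\| \leq \frac r2 \qquad (x \in B,\ y \in \Y).
\end{equation}
Integrating along the segment from $x$ to $x'$, we deduce
\begin{equation}\label{eqn: linearization}
\big| -c(x',y)+c(x,y)-\psi(x')+\psi(x)-\ip{q-q_0}{x'-x} \big| \leq r\|x'-x\|
\end{equation}
for $x,x' \in B$, $q \in [\Y]_{x_0}$ and $y=\cexp{x_0}{q}$.

Let $x \in B \setminus \{x_0\}$ and $e=(x-x_0)/\|x-x_0\|$. By \eqref{eqn: Q}, some $q \in Q$ has $\ip{q-q_0}{e} \geq 0$. We apply \eqref{eqn: linearization} to the pair $x_0,x$ and the slope $q+2re \in B_{2r}(Q)$. This gives
\begin{equation}\label{eqn: cone growth}
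u(x)-\psi(x) \geq r\|x-x_0\| \quad \text{for } x \in B.
\end{equation}

Put $\Lambda = \max_{\X \times \Y}\|D_xc\|$ and
\begin{equation*}
\gamma = \min\{ u(x)-\tilde u(x) \mid x \in \X,\ \|x-x_0\| \geq \rho \}, \qquad \epsilon = \min\left\{ r\rho, \frac{r\gamma}{2(\Lambda+r)} \right\}.
\end{equation*}
Both $\gamma$ and $\epsilon$ are positive by \eqref{eqn: gap}. We define
\begin{equation*}
\phi(x) = \begin{cases} \max\{u(x),\psi(x)+\epsilon\} & \text{if } x \in B, \\ u(x) & \text{if } x \in \X \setminus B. \end{cases}
\end{equation*}

\medskip
\noindent\emph{Step 3) Test points in $B$.} Fix $x \in B$, and consider the inequality
\begin{equation}\label{eqn: cap support}
-c(x',y)+c(x,y) \leq \psi(x')-\psi(x).
\end{equation}
We prove two statements.
\begin{itemize}
\item[(i)] There is $y \in \Y$ such that \eqref{eqn: cap support} holds for all $x' \in B$.
\item[(ii)] If $S \subset B$ has at most $k-1$ points, there is $y \in \cexp{x_0}{B_r(Q)}$ such that \eqref{eqn: cap support} holds for all $x' \in S$.
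\end{itemize}

\emph{Case 1: $k=2$.} Statement (i) holds with equality for $y=\cexp{x_0}{q_0}$. In (ii), any $y$ will do if $S \subset \{x\}$. Otherwise $S=\{x'\}$ with $x' \neq x$, and we put $e=(x'-x)/\|x'-x\|$. By \eqref{eqn: Q}, some $q \in Q$ has $\ip{q-q_0}{e} \leq 0$. Then \eqref{eqn: linearization} gives \eqref{eqn: cap support} for $y=\cexp{x_0}{q-re}$.

\emph{Case 2: $k \geq 3$.} Let $q \in Q \cup \{q_0\}$, so that $B_r(q) \subset [\Y]_{x_0}$. By \eqref{eqn: small ball}, the continuous map
\begin{equation*}
q' \mapsto q+\big( D\psi(x)-q_0 \big)+\big( q'+D_xc(x,\cexp{x_0}{q'}) \big)
\end{equation*}
sends $B_r(q)$ into itself. By Brouwer's theorem it has a fixed point $q'$. The point $y=\cexp{x_0}{q'}$ then satisfies $-D_xc(x,y)=D\psi(x)+q-q_0$. Since
\begin{equation*}
\psi(x')-\psi(x) = \ip{D\psi(x)}{x'-x}+M\|x'-x\|^2,
\end{equation*}
inequality \eqref{eqn: semi-convex} becomes
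\begin{equation*}
-c(x',y)+c(x,y) \leq \psi(x')-\psi(x)+\ip{q-q_0}{x'-x} \quad \text{for all } x' \in B.
\end{equation*}
The choice $q=q_0$ proves (i). For (ii), we use \eqref{eqn: Q} to choose $q \in Q$ with $\ip{q-q_0}{x'-x} \leq 0$ for all $x' \in S$.

\medskip
\noindent\emph{Step 4) $\phi$ belongs to $\Alt_k$.} Given $x,x_1,\dots,x_k \in \X$, we must find $y$ satisfying \eqref{eqn: pointwise}. If $\phi(x)=u(x)$, we take the point $y$ given by \eqref{eqn: support} for the $c$-convex function $u$ at $x$. It satisfies \eqref{eqn: pointwise} because $\phi \geq u$.

Suppose that $\phi(x)>u(x)$. Then $x \in B$ and $\phi(x)=\psi(x)+\epsilon$, and \eqref{eqn: cone growth} gives $\|x-x_0\|<\epsilon/r$. For $x_i \in B$ we have
\begin{equation}\label{eqn: psi phi}
\psi(x_i)-\psi(x) \leq \phi(x_i)-\phi(x).
\end{equation}
If all the $x_i$ lie in $B$, then (i) and \eqref{eqn: psi phi} give \eqref{eqn: pointwise}.

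Otherwise, the set $S=\{x_1,\dots,x_k\} \cap B$ has at most $k-1$ points. Let $y \in \cexp{x_0}{B_r(Q)}$ be given by (ii). By \eqref{eqn: psi phi}, the inequality in \eqref{eqn: pointwise} holds for $x_i \in B$. To treat the other points, note that $\|D\psi\| \leq \Lambda+r$ on $B$, so
\begin{equation*}
c(x,y)-c(x_0,y)+\phi(x) \leq (2\Lambda+r)\|x-x_0\|+\epsilon \leq \frac{2(\Lambda+r)}{r}\epsilon \leq \gamma.
\end{equation*}
Also $-c(x_i,y)+c(x_0,y) \leq \tilde u(x_i)$ by the definition of $\tilde u$. Adding these two inequalities, we find for $x_i \notin B$ that
\begin{equation*}
-c(x_i,y)+c(x,y)+\phi(x) \leq \tilde u(x_i)+\gamma \leq u(x_i) = \phi(x_i).
\end{equation*}
Hence \eqref{eqn: pointwise} holds, and $\phi \in \Alt_k$.

\medskip
\noindent\emph{Step 5) The estimate of $E(\phi)$.} Since $u(x_0)=\psi(x_0)=0$, we have $\phi=\psi+\epsilon$ near $x_0$. So $x_0 \in \mathcal{D}(\phi)$, $\phi(x_0)=\epsilon$ and $D\phi(x_0)=q_0$. Since $z \notin B$, we have $\phi(z)=u(z)<\lambda$. Therefore
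\begin{equation*}
E(\phi) \geq \epsilon+G_{x_0,z}(q_0)-\phi(z) > G_{x_0,z}(q_0)-\lambda = \delta. \qedhere
\end{equation*}
\end{proof}

Theorems \ref{thm: main 1} and \ref{thm: main 2} give \eqref{eqn: identity}, which completes the proof of Theorem \ref{thm: quantitative}. If Loeper's property of order $k$ fails, then $\delta_k(c)>0$ by Lemma \ref{lem: delta zero}, and the function given by Theorem \ref{thm: main 2} is not $c$-convex by Lemma \ref{lem: excess}. This completes the proof of Theorem \ref{thm: main}.

\section{The chord number}\label{sec: chord number}

By the main theorem, the chord number of a $C^2$ cost satisfying Conditions \ref{cond: twist} and \ref{cond: convex} is the least $k$ for which Loeper's property of order $k$ holds. We use this description to prove Theorem \ref{thm: chord number}. Throughout the section, $n \geq 2$.

\subsection{The index of the MTW tensor}

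Let $c$ be $C^4$ and non-degenerate, and put $\mathcal{A}(x,q) = -D^2_{xx}c(x,\cexp{x}{q})$. For an interior point $(x,y)$, a unit vector $\xi$ and $q=-D_xc(x,y)$, we define
\begin{equation}\label{eqn: MTW form}
\MTW_{x,y,\xi}(\eta) = \frac{d^2}{ds^2}\bigg|_{s=0} \ip{\mathcal{A}(x,q+s\eta)\xi}{\xi}, \qquad \eta \in \xi^\perp.
\end{equation}
The MTW condition says that all these forms have index $0$.

If the segment from $x$ to $x+t\xi$ lies in $\X$, Taylor's formula gives
\begin{equation}\label{eqn: Taylor}
G_{x,x+t\xi}(q) = t\ip{\xi}{q}+t^2R(x,\xi,t,q),
\end{equation}
where
\begin{equation*}
R(x,\xi,t,q) = -\int_0^1 (1-s) \ip{D^2_{xx}c(x+st\xi,\cexp{x}{q})\xi}{\xi} \, ds.
\end{equation*}
By the implicit function theorem, $\cexp{x}{q}$ is $C^3$ in $(x,q)$ at interior points. Hence $R$, $D_qR$ and $D^2_{qq}R$ are continuous there in all variables, and
\begin{equation}\label{eqn: R and MTW}
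\ip{D^2_{qq}R(x,\xi,0,q)\eta}{\eta} = \tfrac12 \MTW_{x,y,\xi}(\eta) \qquad (y = \cexp{x}{q},\ \eta \in \xi^\perp).
\end{equation}

\begin{Prop}\label{prop: index}
Let $c$ be a non-degenerate $C^4$ cost satisfying Conditions \ref{cond: twist} and \ref{cond: convex}. If $c$ has Loeper's property of order $k$, then $\MTW_{x,y,\xi}$ has index at most $k-2$ for every interior point $(x,y)$ and every unit vector $\xi$.
\end{Prop}
\begin{proof}
Since $\dim \xi^\perp = n-1$, we may assume $k \leq n$. Let $q_0=-D_xc(x,y)$. For small $t>0$, let $H_t$ be a half-plane given by Definition \ref{def: Loeper k} for $(x,x+t\xi,q_0)$. It contains a linear subspace $V_t$ of dimension $n+1-k$, and $G_{x,x+t\xi}$ restricted to $q_0+V_t$ has a local minimum at $q_0$. By \eqref{eqn: Taylor}, for all $\eta \in V_t$,
\begin{equation*}
\ip{\xi+tD_qR(x,\xi,t,q_0)}{\eta} = 0, \qquad \ip{D^2_{qq}R(x,\xi,t,q_0)\eta}{\eta} \geq 0.
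\end{equation*}
Along a sequence $t \to 0$, the subspaces $V_t$ converge to a subspace $V$ of the same dimension. The first relation gives $V \subset \xi^\perp$. The second and \eqref{eqn: R and MTW} give $\MTW_{x,y,\xi} \geq 0$ on $V$. So the index is at most $(n-1)-(n+1-k)=k-2$.
\end{proof}

\begin{Prop}\label{prop: local}
Let $c$ be $C^4$ and non-degenerate near $(\bar x,\bar y)$, and let $2 \leq k \leq n+1$. Suppose that $\MTW_{\bar x,\bar y,\xi}$ has at least $n+1-k$ positive eigenvalues for every unit vector $\xi$. Then, for all small $r>0$, Conditions \ref{cond: twist} and \ref{cond: convex} and Loeper's property of order $k$ hold with $\X=B_r(\bar x)$ and $\Y=B_r(\bar y)$.
\end{Prop}
\begin{proof}
For small $r$, the mixed Hessian on the convex set $\X \times \Y$ is uniformly close to a fixed invertible matrix, so Condition \ref{cond: twist} holds. Let $\bar q=-D_xc(\bar x,\bar y)$. The implicit function theorem defines $\cexp{x}{q}$ as a $C^3$ map on a fixed product of balls around $(\bar x,\bar q)$. The function $q \mapsto \|\cexp{x}{q}-\bar y\|^2$ has a positive definite Hessian at $(\bar x,\bar q)$, so it is convex if these fixed balls are small enough. For small $r$ and $x \in \X$, the set $[\Y]_x$ is a sublevel set of this function, which gives Condition \ref{cond: convex}. Note that $[\Y]_x$ shrinks to $\bar q$ as $r \to 0$, uniformly in $x \in \X$.

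For unit vectors $\xi$ and for $(x,t,q)$ in a fixed compact neighborhood of $(\bar x,0,\bar q)$, the derivatives $D_qR$ and $D^2_{qq}R$ are uniformly continuous and bounded by a constant $C$. By \eqref{eqn: R and MTW}, the continuity of eigenvalues and the compactness of the sphere, there is $\mu>0$ with the following property. For each unit vector $\nu$, there is a subspace $V(\nu) \subset \nu^\perp$ of dimension $n+1-k$ such that
\begin{equation}\label{eqn: positive subspace}
\ip{D^2_{qq}R(\bar x,\nu,0,\bar q)v}{v} \geq \mu\|v\|^2 \quad \text{for all } v \in V(\nu).
\end{equation}

Let $x \in \Int{\X}$, $z \in \X$ and $q_0 \in \Int{[\Y]_x}$. The case $z=x$ is trivial, so we write $z=x+t\xi$ with $\|\xi\|=1$ and $0<t \leq 2r$. Put
\begin{equation*}
w = \xi+tD_qR(x,\xi,t,q_0).
\end{equation*}
Then $\|w-\xi\| \leq 2Cr$. If $r$ is small, independently of $x,z,q_0$, then $\|w\| \geq 1/2$, and $\nu=w/\|w\|$ satisfies
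\begin{equation}\label{eqn: Hessian close}
\|D^2_{qq}R(x,\xi,t,q)-D^2_{qq}R(\bar x,\nu,0,\bar q)\| \leq \mu \quad \text{for all } q \in [\Y]_x.
\end{equation}
We take $H=\{ v+s\nu \mid v \in V(\nu),\ s \geq 0 \} \in \Hp_{n+2-k}$. Let $p=v+s\nu \in H$ with $q_0+p \in [\Y]_x$. By \eqref{eqn: Taylor} and Taylor's formula in $q$,
\begin{equation*}
G_{x,z}(q_0+p)-G_{x,z}(q_0) = ts\|w\|+\frac{t^2}{2}\ip{Wp}{p},
\end{equation*}
where $W=D^2_{qq}R(x,\xi,t,q)$ for some $q \in [\Y]_x$. By \eqref{eqn: positive subspace} and \eqref{eqn: Hessian close}, we have $\ip{Wv}{v} \geq 0$. Since $\|v\| \leq \|p\|$,
\begin{equation*}
\ip{Wp}{p} = \ip{Wv}{v}+s\ip{W\nu}{v+p} \geq -2Cs\|p\|.
\end{equation*}
Thus $G_{x,z}(q_0+p)-G_{x,z}(q_0) \geq ts(\frac12-Ct\|p\|)$, which is non-negative for small $r$.
\end{proof}

Proposition \ref{prop: index} with $k=\kappa(c)$ gives the first part of Theorem \ref{thm: chord number}. A non-degenerate form of index $m$ on $\xi^\perp$ has $n-1-m$ positive eigenvalues. Hence the first part and Proposition \ref{prop: local} with $k=m+2$ give the second part.

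\begin{Rmk}\label{rmk: local}
For $k=n+1$, the hypothesis on the eigenvalues in Proposition \ref{prop: local} is empty. So every non-degenerate $C^4$ cost has $\kappa(c) \leq n+1$ on small balls, and the value $n+2$ can arise only for a global reason.
\end{Rmk}

\subsection{Examples}

The first two examples prove the third part of Theorem \ref{thm: chord number}. In both of them, $\X=\Y=B_1(0)$.

\begin{Ex}[The values $2,\dots,n+1$]\label{ex: quartic}
Let $0 \leq m \leq n-1$, and let $\pi$ be the orthogonal projection to the span of $e_2,\dots,e_{m+1}$, with $\pi=0$ if $m=0$. Write $x^1=\ip{x}{e_1}$. For small $a>0$, define
\begin{equation*}
c(x,y) = -\ip{x}{y}+a(x^1)^2\|\pi y\|^2.
\end{equation*}
Then $-D_xc = y-2ax^1\|\pi y\|^2e_1$ and $-D_yc = x-2a(x^1)^2\pi y$. As maps of $y$ and of $x$ respectively, these are diffeomorphisms of $\Rn$, with inverses
\begin{equation*}
\cexp{x}{q} = q+2ax^1\|\pi q\|^2e_1, \qquad \cexp{y}{p} = p+2a(p^1)^2\pi y.
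\end{equation*}
For $a \leq 1/2$, the sets $[\Y]_x$ and $[\X]_y$ lie in $B_2(0)$. They are sublevel sets of $\|\mathrm{exp}^c_x\|^2$ and $\|\mathrm{exp}^c_y\|^2$. As $a \to 0$, these functions converge to $\|\cdot\|^2$ in $C^2(B_2(0))$, uniformly in $x$ and $y$. So the sets are convex for small $a$, and (J) holds.

Substituting the formula for $\mathrm{exp}^c_x$ in \eqref{eqn: G}, we get
\begin{equation*}
G_{x,z}(q) = \ip{z-x}{q}-a(z^1-x^1)^2\|\pi q\|^2.
\end{equation*}
This function is affine on $q_0+\ker\pi$, which has dimension $n-m$. It is therefore at least $G_{x,z}(q_0)$ on one half of this plane, and Loeper's property of order $m+2$ holds. On the other hand, $\MTW_{x,y,e_1}(\eta) = -4a\|\pi\eta\|^2$ has index $m$. By Proposition \ref{prop: index}, $\kappa(c)=m+2$.
\end{Ex}

\begin{Rmk}
For the transposed cost $c^*(y,x)=c(x,y)$ in Example \ref{ex: quartic}, the functions \eqref{eqn: G} are
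\begin{equation*}
p \mapsto \ip{y'-y}{p}-a(p^1)^2\|\pi(y'-y)\|^2.
\end{equation*}
They are affine on the hyperplanes where $p^1$ is constant, so $\kappa(c^*) \leq 3$ for every $m$. Thus, in contrast with the order $2$, Loeper's property of order $k$ is not symmetric in $x$ and $y$ when $3 \leq k \leq n$.
\end{Rmk}

\begin{Ex}[The value $n+2$]\label{ex: spiral}
We construct a cost for which a sublevel set of some $G_{x,z}$ winds around a point. The group $SO(n)$ is connected and acts transitively on the unit sphere. Hence there is a smooth path $\Gamma : [0,1] \to SO(n)$, with $\Gamma(0)=I$, such that $\Gamma(t)^Te_1$ passes through all the vectors $\pm e_1,\dots,\pm e_n$. Let $\chi : \R \to [0,1]$ be smooth and supported in $[1/4,3/4]$, with $\chi(1/2)=1$. Define
\begin{equation*}
T_\tau(y) = \Gamma\big(\tau\chi(\|y\|)\big)y, \qquad \tau \in [0,1],\ y \in \Rn.
\end{equation*}
Each $T_\tau$ preserves the norm and is a diffeomorphism of $\Rn$, with inverse $y \mapsto \Gamma(\tau\chi(\|y\|))^Ty$. We have $T_\tau(y)=y$ if $\tau=0$ or $\|y\| \geq 3/4$. In particular, $(DT_\tau)^{-1}$ and $\partial_\tau DT_\tau$ are bounded on $[0,1] \times \Rn$.

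We let $\tau$ depend slowly on $x$ by means of a logarithmic cut-off. Let $\sigma_0 : \R \to [0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $a>0$, put $\sigma(x)=\sigma_0(a\log(2\|x\|))$ and $\sigma(0)=0$. Then $\sigma$ is smooth, vanishes near $0$, equals $1$ for $\|x\| \geq 1/2$, and satisfies $\|x\|\|D\sigma(x)\| \leq a\max|\sigma_0'|$. Define
\begin{equation*}
c(x,y) = -\ip{x}{T_{\sigma(x)}(y)}.
\end{equation*}
With $\tau=\sigma(x)$, we compute
\begin{equation*}
-D_xc(x,y) = T_\tau(y)+\ip{x}{\partial_\tau T_\tau(y)}D\sigma(x), \qquad -D_yc(x,y) = DT_\tau(y)^Tx.
\end{equation*}
So $-D^2_{xy}c = DT_\tau(y)+O(a)$, uniformly on $\Rn \times \Rn$. We fix $a$ so small that this matrix is invertible everywhere.

The maps $-D_xc(x,\cdot)$ and $-D_yc(\cdot,y)$ are now local diffeomorphisms of $\Rn$. Outside $B_{3/4}(0)$, they agree with the invertible linear maps $I$ and $DT_1(y)^T$ respectively. They are therefore proper, hence covering maps, hence diffeomorphisms of $\Rn$. A bijection of $\Rn$ which agrees with a linear isomorphism $L$ outside $B_1(0)$ maps $B_1(0)$ onto $LB_1(0)$. Thus $[\Y]_x$ is a ball, $[\X]_y$ is an ellipsoid, and (J) holds.

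Finally, $\mathrm{exp}^c_0$ is the identity at the point $x=0$, and
\begin{equation*}
G_{0,e_1}(q) = \ip{\Gamma(\chi(\|q\|))^Te_1}{q}.
\end{equation*}
Let $v$ be a unit vector. One of the vectors $\pm e_i$ has a negative inner product with $v$, and this vector equals $\Gamma(\chi(s))^Te_1$ for some $s \in [1/4,1/2]$. Then $G_{0,e_1}(sv)<0=G_{0,e_1}(0)$. So no ray satisfies Definition \ref{def: Loeper k} for $(x,z,q_0)=(0,e_1,0)$. Loeper's property of order $n+1$ fails, and $\kappa(c)=n+2$.
\end{Ex}

The costs in the last example are known to violate the MTW condition (see \cite{MTW}, \cite{TW09}). We compute their largest index.

\begin{Ex}[Power costs]\label{ex: power}
Let $c(x,y)=\frac1p\|x-y\|^p$ with $p>1$ and $p \neq 2$. The factor $1/p$ does not affect the chord number. Away from the diagonal, $c$ is smooth and non-degenerate. With $\beta=(p-2)/(p-1)$ and $\|\xi\|=1$, we have
\begin{equation*}
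\ip{\mathcal{A}(x,q)\xi}{\xi} = -\|q\|^\beta-(p-2)\|q\|^{\beta-2}\ip{q}{\xi}^2.
\end{equation*}
Put $\alpha=\ip{q}{\xi}^2/\|q\|^2$. Differentiating twice in a direction $\eta \perp \xi$ and using $(p-2)(\beta-2)=-p\beta$, we obtain
\begin{equation*}
\MTW_{x,y,\xi}(\eta) = \beta\|q\|^{\beta-2}\left( (p\alpha-1)\|\eta\|^2+\big( 2-\beta-p\alpha(4-\beta) \big)\frac{\ip{q}{\eta}^2}{\|q\|^2} \right).
\end{equation*}
If $1<p<2$, then $\beta<0$, and the form is negative definite when $\xi$ is parallel to $q$. If $p>2$, then $\beta>0$, and we choose $\xi$ so that $p\alpha$ is slightly less than $1$. The first coefficient in the bracket is then negative and the second is close to $-2$, so the form is again negative definite.

In both cases the index $n-1$ occurs at every point off the diagonal. Hence $\kappa(c) \geq n+1$ for all disjoint $\X$ and $\Y$ satisfying the standing assumptions. By Remark \ref{rmk: local}, $\kappa(c)=n+1$ on small balls around any two distinct points.
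\end{Ex}

\begin{thebibliography}{MTW05}

\bibitem[GK15]{GK15}
Nestor Guillen and Jun Kitagawa, \emph{On the local geometry of maps with $c$-convex potentials}, Calc. Var. Partial Differential Equations \textbf{52} (2015), no.~1-2, 345--387.

\bibitem[GR08]{GR08}
V.~Golubyatnikov and V.~Rovenski, \emph{Some extensions of the class of $k$-convex bodies}, arXiv:0809.3643 (2008).

\bibitem[Jeo25]{Jeo25}
Seonghyeon Jeong, \emph{An alternative definition for $c$-convex functions and another synthetic statement of MTW condition}, arXiv:2505.12063 (2025).

\bibitem[KM10]{KM10}
Young-Heon Kim and Robert~J. McCann, \emph{Continuity, curvature, and the general covariance of optimal transportation}, J. Eur. Math. Soc. \textbf{12} (2010), no.~4, 1009--1040.

\bibitem[Loe09]{Loe09}
Gr\'egoire Loeper, \emph{On the regularity of solutions of optimal transportation problems}, Acta Math. \textbf{202} (2009), no.~2, 241--283.

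\bibitem[LT20]{LT20}
Gr\'egoire Loeper and Neil~S. Trudinger, \emph{Weak formulation of the MTW condition and convexity properties of potentials}, arXiv:2007.02665 (2020).

\bibitem[MTW05]{MTW}
Xi-Nan Ma, Neil~S. Trudinger, and Xu-Jia Wang, \emph{Regularity of potential functions of the optimal transportation problem}, Arch. Ration. Mech. Anal. \textbf{177} (2005), no.~2, 151--183.

\bibitem[Ran23]{Ran23}
Cale Rankin, \emph{A remark on the geometric interpretation of the A3w condition from optimal transport}, Bull. Aust. Math. Soc. \textbf{108} (2023), no.~1, 162--165.

\bibitem[TW09]{TW09}
Neil~S. Trudinger and Xu-Jia Wang, \emph{On the second boundary value problem for Monge-Amp\`ere type equations and optimal transportation}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{8} (2009), 143--174.

\bibitem[ZVS15]{ZVS15}
Yurii Zelinskii, Irina Vyhovska, and Maria Stefanchuk, \emph{Generalized convex sets and shadows problem} (in Russian), arXiv:1501.06747 (2015).

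\end{thebibliography}

\end{document}
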